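# A Symmetric-Matrix Proof of Geometric Convergence for Discrete-Time Primal-Dual Algorithms

Claude

*Autonomous unpublished manuscript*

*Abstract—* **Kelly and Simpson-Porco proved an explicit geometric convergence rate for the simultaneous primal-dual method, for smooth strongly convex objectives and full-row-rank equality constraints. We give a shorter, self-contained proof. After a linear change of variables, each iteration is bounded in norm by one fixed symmetric matrix, and two applications of the Cauchy–Schwarz inequality bound that matrix. No convex conjugate, dual problem, or parameter optimization is needed. With the same primal step size, the argument allows larger dual step sizes and gives a strictly better rate. It also recovers their rate for the extrapolated method, under the step size restriction that their proof imposes.**

## I. INTRODUCTION

The primal-dual gradient method solves a constrained problem by descending the Lagrangian in the primal variable while ascending it in the multiplier. For smooth strongly convex objectives and independent linear equality constraints, it converges geometrically when the step sizes are suitable. Obtaining a rate takes some care, because the multiplier update has no damping of its own.

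Our subject is the main theorem of Kelly and Simpson-Porco [1, Theorem 3.2], which gives explicit step sizes and an explicit rate. Its proof refines one of Du and Hu [2], and compares the method with exact dual ascent through the convex conjugate of the objective. Short proofs of geometric convergence are also given in [3] and [4, Appendix D.1], but under other step size conditions, and they do not give this theorem. A quadratic Lyapunov function with a cross term is used in [5], and numerical rate certificates are computed in [6].

The ideas we use come from the analysis of *linear* saddle-point systems. Bramble, Pasciak and Vassilev [7] and Zulehner [8] bound the rate of inexact Uzawa iterations by reducing the error operator to a symmetric matrix. Chen and Wu [9] combine such a symmetrization with the triangular change of variables used below. The observation made here is that, in these variables, a nonlinear gradient enters only through one Lipschitz bound. The symmetric-matrix argument therefore still applies.

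*Contributions:* We first prove [1, Theorem 3.2] in full, as a special case of a stronger result with simpler constants (Theorem 3.1). We then use the same matrix to prove the rate of [1, Theorem 3.3] for the extrapolated method, under a step size restriction that the printed statement fails to enforce. The inner-loop method of [1, Section IV] is not treated.

## II. BACKGROUND AND PROBLEM SETUP

### A. A Preliminary from Convex Analysis

All vector norms are Euclidean, and matrix norms are the induced ones. For $0<m\le L$, let $S(m,L)$ be the set of continuously differentiable $f:\mathbb R^n\to\mathbb R$ such that, for all $x,y$,

$$(\nabla f(x)-\nabla f(y))^{\mathsf T}(x-y)\ge m\|x-y\|^2,\qquad \|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|.$$

Throughout the paper we fix

$$\kappa:=\frac Lm,\qquad \alpha:=\frac{2}{m+L},\qquad q:=\frac{\kappa-1}{\kappa+1},$$

so that $\alpha m=1-q$ and $\alpha L=1+q$. The convergence analysis uses one classical property of $f$, which we prove for completeness.

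**Lemma 2.1 (Gradient Step):** *If $f\in S(m,L)$, then $F(x):=x-\alpha\nabla f(x)$ is $q$-Lipschitz.*

*Proof:* If $f$ is $C^2$, then $mI\preceq\nabla^2f\preceq LI$. The Jacobian of $F$ is thus symmetric with spectrum in $[-q,q]$, and the claim follows. For general $f$, apply this to the mollifications of $f$. They lie in $S(m,L)$, since both defining inequalities survive averaging over translates, and their gradients converge pointwise to $\nabla f$. ∎

### B. The Constrained Problem

We consider

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad Ax=b, \tag{1}$$

under the standing assumptions that $f\in S(m,L)$ and that $A\in\mathbb R^{r\times n}$ has full row rank. There is then a unique optimal pair $(x_\star,\lambda_\star)$, characterized by

$$\nabla f(x_\star)+A^{\mathsf T}\lambda_\star=0,\qquad Ax_\star=b. \tag{2}$$

With $\sigma_{\min}$ and $\sigma_{\max}$ the extreme singular values of $A$, we write, as in [1],

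$$\bar m:=\frac{\sigma_{\min}^2}{L},\qquad \bar L:=\frac{\sigma_{\max}^2}{m},\qquad \bar\kappa:=\frac{\bar L}{\bar m}\ge1 .$$

### C. Primal-Dual Algorithms

For a dual step size $\beta>0$, the *simultaneous* method is

$$x^{k+1}=x^k-\alpha\big(\nabla f(x^k)+A^{\mathsf T}\lambda^k\big),\qquad \lambda^{k+1}=\lambda^k+\beta(Ax^k-b). \tag{3}$$

The *extrapolated* method with parameter $\tau\in[0,1]$ replaces $x^k$ in the dual update by $(1-\tau)x^k+\tau x^{k+1}$.

Let $\xi^k=(x^k,\lambda^k)$ and $\xi_\star=(x_\star,\lambda_\star)$. A method *converges geometrically with rate $\rho$* if there is a constant $C$ such that $\|\xi^k-\xi_\star\|\le C\rho^k\|\xi^0-\xi_\star\|$ for every $\xi^0$ and every $k\ge0$.

### D. Known Rates and Their Proofs

The result to be reproved is the following.

**Theorem 2.2 (Kelly and Simpson-Porco [1, Theorem 3.2]):** *Let $R:=\sqrt{\bar\kappa(\bar\kappa+1)}$, $\theta_1:=R/(\bar\kappa+R)$ and $\theta_2:=1+\bar\kappa+R$, and define*

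$$\beta_{\rm KS}:=\frac{1-q}{\theta_1\bar m+\theta_2\bar L},\qquad \rho_{\rm KS}:=q+(1-q)\frac{\theta_2\bar\kappa}{\theta_1+\theta_2\bar\kappa}. \tag{4}$$

*Under the standing assumptions, method (3) with $\alpha=2/(m+L)$ and $\beta=\beta_{\rm KS}$ converges geometrically with rate $\rho_{\rm KS}$.*

The proofs in [1] and [2] use the Lyapunov function

$$\|x-\nabla f^*(-A^{\mathsf T}\lambda)\|+\omega\|\lambda-\lambda_\star\|,$$

where $f^*$ is the convex conjugate of $f$. The constants in (4) come from optimizing over $\omega$ and $\beta$.

Alghunaim and Sayed [3] avoid conjugates by using a quadratic Lyapunov function for $\tau=1$. They transfer their result to (3) when $\alpha<1/(L-\beta\sigma_{\min}^2)$ and $\beta\le 1/(2\bar L)$. These conditions exclude $\alpha=2/(m+L)$ whenever $\kappa\ge2$. Moreover, the rate in [3, Theorem 1] is at least $(1-\alpha\beta\sigma_{\min}^2)^{1/2}$. For $\kappa=\bar\kappa=1$ and the step sizes of Theorem 2.2, this is about $0.866$, whereas $\rho_{\rm KS}\approx0.854$.

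## III. CONVERGENCE RATES VIA A SYMMETRIC MATRIX

### A. Analysis of the Simultaneous Method

We drop the iteration index and mark the next iterate by $+$. Set

$$B:=\sqrt{\alpha\beta}\,A,\qquad e:=x-x_\star,\qquad u:=\sqrt{\alpha/\beta}\,(\lambda-\lambda_\star).$$

By (2), method (3) becomes

$$e^+=F(x)-F(x_\star)-B^{\mathsf T}u,\qquad u^+=u+Be. \tag{5}$$

The extreme singular values of $B$ satisfy

$$\sigma_{\min}(B)^2=(1+q)\beta\bar m,\qquad s:=\|B\|^2=(1-q)\beta\bar L. \tag{6}$$

The proof rests on the fact that $u$ cancels from the update of $e+B^{\mathsf T}u$.

**Theorem 3.1 (Simultaneous Method):** *Under the standing assumptions, let $\alpha=2/(m+L)$ and $0<\beta\le 1/(3\bar L)$. Then method (3) converges geometrically with rate*

$$\rho=1-\tfrac23\beta\bar m .$$

This contains Theorem 2.2. Indeed, $1\le\bar\kappa<R<2\bar\kappa$ gives $\theta_2>3$ and $\theta_1<2/3$. Hence $\beta_{\rm KS}<1/(3\bar L)$, and

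$$\rho_{\rm KS}=1-\theta_1\beta_{\rm KS}\bar m>1-\tfrac23\beta_{\rm KS}\bar m .$$

*Proof:* Let $c:=\sqrt{q+s}$, $z:=(e+B^{\mathsf T}u)/c$ and $\zeta:=(u,z)$. By (5),

$$cz^+=F(x)-F(x_\star)+B^{\mathsf T}Be,$$

so Lemma 2.1 gives $\|z^+\|\le c\|e\|$. Since $e=cz-B^{\mathsf T}u$, we obtain

$$\|\zeta^+\|\le\left\|\begin{bmatrix}u+Be\\-ce\end{bmatrix}\right\|=\|M\zeta\|,\qquad M:=\begin{bmatrix}I-BB^{\mathsf T}&cB\\ cB^{\mathsf T}&-c^2I\end{bmatrix}. \tag{7}$$

The vector $\zeta$ is an invertible linear function of $\xi-\xi_\star$, so it suffices to show $\|M\|\le\rho$. The matrix $M$ is symmetric, and $\zeta^{\mathsf T}M\zeta=\|u\|^2-\|e\|^2$. We therefore only need, for every $\zeta$,

$$-\rho\|\zeta\|^2\ \le\ \|u\|^2-\|e\|^2\ \le\ \rho\|\zeta\|^2. \tag{8}$$

By (6) and the bound on $\beta$, we have $\beta\bar m\le s\le(1-q)/3$. Hence $\rho\ge1-s\ge2/3$, and

$$c^2+s=q+2s\le1-s\le\rho,\qquad 1+\frac{c^2}{\rho}\le1+\frac32\Big(q+\frac13\Big)=\frac32(1+q).$$

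The left inequality in (8) follows from Cauchy–Schwarz:

$$\|e\|^2=\|cz-B^{\mathsf T}u\|^2\le(c^2+s)\|\zeta\|^2\le\rho\|\zeta\|^2 .$$

For the right inequality, (6) and Cauchy–Schwarz give

$$(1+q)\beta\bar m\|u\|^2\le\|B^{\mathsf T}u\|^2=\|cz-e\|^2\le\Big(1+\frac{c^2}{\rho}\Big)\big(\|e\|^2+\rho\|z\|^2\big). \tag{9}$$

Dividing by $\frac32(1+q)$ yields $(1-\rho)\|u\|^2\le\|e\|^2+\rho\|z\|^2$, which is the right inequality in (8). ∎

This completes the proof of Theorem 2.2.

### B. Analysis of the Extrapolated Method

Extrapolation can be absorbed by shifting the multiplier, as in [3, Lemma 3]. Keep $B$, $s$ and $e$ as above, but now set

$$u:=\sqrt{\alpha/\beta}\,(\lambda-\lambda_\star)-\tau Be.$$

The extrapolated method then reads

$$e^+=F(x)-F(x_\star)-\tau B^{\mathsf T}Be-B^{\mathsf T}u,\qquad u^+=u+Be. \tag{10}$$

Leaving the constants of the previous proof free gives a general criterion.

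**Lemma 3.2 (Rate Criterion):** *Under the standing assumptions, let $\alpha=2/(m+L)$, $\beta>0$ and $\tau\in[0,1]$. Suppose that $\rho,g\in(0,1)$ satisfy*

$$\text{(a)}\ \ q+(1-\tau)s\le\rho g,\qquad \text{(b)}\ \ (1-\rho)(1+g)\le(1+q)\beta\bar m,\qquad \text{(c)}\ \ s\le(1+\rho)(1-g).$$

*Then the extrapolated method converges geometrically with rate $\rho$.*

*Proof:* Take $c:=\sqrt{\rho g}$ and define $z$, $\zeta$ and $M$ as before. By (10),

$$cz^+=F(x)-F(x_\star)+(1-\tau)B^{\mathsf T}Be,$$

so (a) gives $\|z^+\|\le c\|e\|$ and hence (7). It remains to prove (8). Its right inequality follows from (9) and (b), since $c^2/\rho=g$. Its left inequality follows from Cauchy–Schwarz and (c):

$$\|e\|^2\le\frac{\|cz\|^2}{g}+\frac{\|B^{\mathsf T}u\|^2}{1-g}\le\rho\|z\|^2+(1+\rho)\|u\|^2. \qquad ∎$$

**Theorem 3.3 (Extrapolated Method):** *Under the standing assumptions, let $\alpha=2/(m+L)$, $\tau\in[0,1]$ and $\delta:=1-\tau+\tau q$. Let $t_1\in(0,1)$ and $t_2>1$ satisfy $(1-t_1)(t_2-1)=\bar\kappa$, and set*

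$$\beta:=\frac{1-q}{t_1\bar m+\delta t_2\bar L},\qquad \rho:=q+(1-q)\frac{\delta t_2\bar\kappa}{t_1+\delta t_2\bar\kappa}.$$

*If $\beta\le2/(\bar m+\bar L)$, then the extrapolated method converges geometrically with rate $\rho$.*

The choice $(t_1,t_2)=(\theta_1,\theta_2)$ gives the step size and rate in the first case of [1, Theorem 3.3]. For $\delta>0$, the other choices correspond to the other Lyapunov weights $\omega$ in that proof, through $t_2=1+\omega m/(\delta\sigma_{\max})$.

The proof in [1] also requires $\beta\le2/(\bar m+\bar L)$, but the case distinction printed in that theorem does not enforce it. The restriction cannot simply be dropped. For $f(x)=x^2/2$, $m=L=A=1$, $b=0$ and $\tau=1$, the printed statement selects $\beta=1+1/\sqrt2$ and asserts rate $0$, while in fact $\lambda^{k+1}=-\lambda^k/\sqrt2$.

*Proof:* Put $h:=\beta\bar m$ and $H:=\beta\bar L=\bar\kappa h$. Then $h+H\le2$, $s=(1-q)H$, and

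$$\rho=1-t_1h=q+\delta t_2H\in(0,1).$$

We verify the conditions of Lemma 3.2 with $g:=q+(1-q)/t_2\in(0,1)$.

(a) Since $(1-\tau)(1-q)=\delta-q$ and $1-H\le\rho$,

$$q+(1-\tau)s=q(1-H)+\delta H\le q\rho+\frac{\rho-q}{t_2}\le\rho g .$$

(b) From $(1-t_1)t_2\ge\bar\kappa\ge1$ we get $t_1(1+g)\le t_1+q+1/t_2\le1+q$. Multiplying by $h$ gives (b).

(c) We have

$$1+\rho=2-t_1h\ge H+(1-t_1)h=\frac{t_2}{t_2-1}H.$$

Multiplying by $1-g=(1-q)(t_2-1)/t_2$ gives (c). ∎

## IV. COMPARISON OF PROOFS AND RATES

### A. Proofs

The proof of Theorem 2.2 in [1] needs the smoothness and strong convexity of $f^*$ and the identity $\nabla f^*=(\nabla f)^{-1}$. It applies the gradient-step lemma to both the primal and the dual problem, and estimates the drift of the moving point $\nabla f^*(-A^{\mathsf T}\lambda^k)$. It then balances two coupled inequalities and minimizes over a weight.

The proof of Theorem 3.1 applies the gradient-step lemma once, to $f$, and then bounds a single quadratic form from above and below. The constants of Theorem 2.2 enter only through $\theta_1<2/3$ and $\theta_2>3$.

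### B. Rates

The table lists the guaranteed value of $1-\rho$ for method (3), so larger is better.

| $\kappa$ | $\sigma_{\max}/\sigma_{\min}$ | Theorem 2.2 | Theorem 3.1, $\beta=\beta_{\rm KS}$ | Theorem 3.1, $\beta=1/(3\bar L)$ |
|---|---|---|---|---|
| 1 | 1 | $0.146$ | $0.167$ | $0.222$ |
| 2 | 2 | $2.4\times10^{-3}$ | $3.2\times10^{-3}$ | $2.8\times10^{-2}$ |
| 10 | 2 | $2.8\times10^{-5}$ | $3.7\times10^{-5}$ | $5.6\times10^{-3}$ |

The largest step size in Theorem 3.1 gives $1-\rho=2/(9\bar\kappa)$, whereas $1-\rho_{\rm KS}$ is of order $1/(\kappa\bar\kappa^2)$. The order $1/\bar\kappa$ is that of exact dual ascent, and it was already attained in [3] with a smaller primal step size.

## V. CONCLUSION

In suitable linear coordinates, the simultaneous and extrapolated primal-dual methods are bounded in norm by a symmetric matrix whose quadratic form is a difference of two squares. This gives an elementary proof of the main theorem of [1], with a better rate and a range of admissible dual step sizes. We leave open whether a similar argument covers the inner-loop method, in which the primal update depends nonlinearly on the multiplier.
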